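# Robust Sparse Regression Beyond the Moments of the Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-sparse linear regression in $\mathbb R^d$ with two adversaries: an oblivious one picks the noise, and an adaptive one replaces an $\varepsilon$-fraction of the samples. Liu and Novikov obtained error $O(\varepsilon^{1-1/(2t)})$ in polynomial time from $\tilde O(k^{2t}/\varepsilon^{2t-1})$ samples. Their designs have bounded condition number, certifiably bounded $2t$-th moments and entrywise bounded $4t$-th moments.

We reduce the sample size to $O((k^{2t}+k/\varepsilon^{2-1/t})\log d)$, and show that for every $t$ this is optimal for Statistical Query algorithms up to the logarithm. For certifiably hypercontractive designs, we also replace the bound on the condition number by a restricted eigenvalue condition.

We then show that the exponent of $\varepsilon$ need not be limited by the number of moments. For well-conditioned designs with weakly dependent coordinates, entrywise moments of any order above two give error $O(\varepsilon^{1-1/(2t)})$ *for every* $t$. If the noise is iid and the corrupted covariates do not depend on it, the same error is achievable for any design with bounded fourth moments that has been perturbed by a Gaussian of constant variance.

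## 1 Introduction

In sparse linear regression one observes $y_i^*=\langle X_i^*,\beta^*\rangle+\eta_i$ for $i\in[n]$ and estimates the $k$-sparse vector $\beta^*\in\mathbb R^d$. When the rows $X_i^*$ are iid with covariance $\Sigma$, the error is measured in the norm $\|u\|_\Sigma=\|\Sigma^{1/2}u\|$. For Gaussian data, Lasso has error $O(\sqrt{k\log(d)/n})$ whenever $\Sigma$ has bounded diagonal and satisfies a restricted eigenvalue condition. The largest eigenvalue of $\Sigma$ plays no role.

The penalized Huber estimator keeps this rate for well-conditioned Gaussian designs when an *oblivious* adversary picks the noise [dLN+21]. An *adaptive* adversary that also changes the covariates is harder to handle. Efficient estimators for Gaussian and sub-Gaussian designs were given in [BDLS17, LSLC20, SF22]. For designs with bounded fourth moments, [Sas22, SF24] achieved error $O(\sqrt\varepsilon)$, with a sample size that grows with $\|\beta^*\|_1$. The last three works follow [PJL20] in filtering the covariates and then minimizing the Huber loss.

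Liu and Novikov [LN24] handled both adversaries and went below $\sqrt\varepsilon$. Their general result [LN24, Theorem B.3] gives error $O(\sqrt\kappa\,\varepsilon^{1-1/(2t)})$ from $\mathrm{poly}(\kappa)\,k^{2t}\log(d)/\varepsilon^{2t-1}$ samples, where $\kappa$ is the condition number of $\Sigma$. It requires a sum-of-squares certificate for the $2t$-th moments and a bound on the entrywise $4t$-th moments. To our knowledge, it is the best available guarantee below $\sqrt\varepsilon$ for heavy-tailed designs. In the dense setting, certifiable hypercontractivity removes the dependence on $\kappa$ at the price of $\mathrm{poly}(d)$ samples [BP21, ZJS22]. See [ABCS26] for recent trade-offs between $\kappa$ and the sample size.

This leaves three questions. What is the right sample size? Does the condition number have to be bounded? Can error $o(\sqrt\varepsilon)$ be achieved without certifiably bounded moments? The last question was posed in [LN24, Section 3].

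### 1.1 Results

We use the general model of [LN24]. Throughout, $d\ge3$.

**Definition 1.1 (Sparse regression with two adversaries).** Let $\mathcal D$ be a distribution on $\mathbb R^d$ with mean zero and covariance $\Sigma$. Let $y^*=X^*\beta^*+\eta$, where the $n$ rows of $X^*$ are iid from $\mathcal D$ and $\beta^*$ is $k$-sparse. The noise $\eta$ is independent of $X^*$ and has at least $\alpha n$ entries in $[-\sigma,\sigma]$. The input is any pair $(X,y)$ that agrees with $(X^*,y^*)$ on a set $G\subseteq[n]$ of size at least $(1-\varepsilon)n$.

#### 1.1.1 Fewer samples and no condition number

**Definition 1.2.** Let $t\ge1$ be an integer, $2t<p\le4t$, $\lambda,\nu>0$ and $M,H\ge1$. We call $\mathcal D$ *$(t,p,\lambda,\nu,M,H)$-regular* if $x\sim\mathcal D$ satisfies the following.

- **(R1)** $\|u\|_\Sigma^2\ge\lambda\|u\|^2$ whenever $\|u\|_1\le4\sqrt k\|u\|$.
- **(R2)** $\mathbb E|x_j|^p\le\nu^p$ for all $j$.
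- **(R3)** $\mathbb E\min\{\langle x,u\rangle^2,H^2\}\ge1/2$ whenever $\|u\|_\Sigma=1$.
- **(R4)** One of the following holds:
  - **(a)** $M^{2t}\lambda^t\|u\|^{2t}-\mathbb E\langle x,u\rangle^{2t}$ is a sum of squares of polynomials in $u$;
  - **(b)** $t\ge2$, $H\ge M^{t/(t-1)}$, and $M^{2t}\|u\|_\Sigma^{2t}-\mathbb E\langle x,u\rangle^{2t}$ is a sum of squares.

Condition (R1) is the restricted eigenvalue condition in the form used in [BLT18]. If $\mathbb E|\langle x,u\rangle|^r\le M_r^r\|u\|_\Sigma^r$ for some $r>2$, then (R3) holds with $H=(2M_r^r)^{1/(r-2)}$. In particular, in case (b) a suitable $H$ always exists. Case (a) is the certificate of [LN24], with their factor $\sqrt\kappa$ absorbed into $M$. Case (b) is certifiable hypercontractivity.

**Theorem 1.3.** *In the model of Definition 1.1, let $\mathcal D$ be $(t,p,\lambda,\nu,M,H)$-regular. For $\delta\in(0,1)$, put $L=\log(d/\delta)$, $K=k\nu^2/\lambda$ and*
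$$\rho=\sqrt{\frac{KL}{n}}+\varepsilon^{1-\frac1{2t}}\left(M+\sqrt K\Big(\frac Ln\Big)^{\frac1{2t}-\frac1p}\right).$$
*There are constants $c,C>0$ depending only on $t$, and an algorithm with running time $(n+d)^{O(t)}$, such that the following holds. Given $X,y,k,\varepsilon,\sigma,\delta$ and the regularity parameters, if $\rho\le c\alpha/H^2$, then with probability at least $1-\delta$ the algorithm returns $\hat\beta$ with*
$$\|\hat\beta-\beta^*\|_\Sigma\le C\sigma\rho/\alpha .$$

For a comparison with [LN24], take $p=4t$ as they do, and let $\alpha,M,H,\nu^2/\lambda$ be constants. The table gives the sample sizes, each to be multiplied by $L$.

| Error | [LN24] | Theorem 1.3 |
|---|---|---|
| $O(\sigma\varepsilon^{1/2})$ | $k^2/\varepsilon$ | $k^2+k/\varepsilon$ |
| $O(\sigma\varepsilon^{3/4})$ | $k^4/\varepsilon^3$ | $k^4+k/\varepsilon^{3/2}$ |
| $O(\sigma\varepsilon^{1-1/(2t)})$ | $k^{2t}/\varepsilon^{2t-1}$ | $k^{2t}+k/\varepsilon^{2-1/t}$ |

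Liu and Novikov obtain the last column, with additional logarithms, only for sub-exponential designs. For $t=1$, the same dependence on $k$ and $\varepsilon$ appears in [SF24]. That result assumes fourth moments in all directions, integrable noise, and a lower bound on $n$ in terms of $\|\beta^*\|_1$. Theorem 1.3 also gives a bound when $kL\ll n\ll k^{2t}$, and it allows $p<4t$, in which case $k^{2t}$ is replaced by $k^{tp/(p-2t)}$.

In case (b), neither the error nor the sample size involves $\|\Sigma\|$. For example, let $x=\Sigma^{1/2}\xi$, where $\Sigma=\frac12\mathrm{Id}+\frac12\mathbf 1\mathbf 1^\top$ and $\xi$ has independent standardized entries with bounded eighth moments. Then $\kappa=d+1$, yet the second row of the table applies.

*Remark 1.4.* For constant parameters and the sample sizes in the table, the condition $\rho\le c\alpha/H^2$ only asks that $\varepsilon$ be below a constant. For growing parameters it is a restriction that is not stated in [LN24]. Some restriction of this kind is necessary: if $x_1=0$ with probability $1-\varepsilon/2$, the adversary can erase all information about $\beta_1^*$.

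#### 1.1.2 Beyond the moments of the design

The next two results apply to designs whose $2t$-th moments may be infinite.

**Definition 1.5.** A distribution on $\mathbb R^d$ satisfies the *$\Gamma$-Hölder inequality* if
$$\mathbb E\prod_jf_j(x_j)\le\prod_j\big(\mathbb Ef_j(x_j)^\Gamma\big)^{1/\Gamma}$$
for all measurable $f_j\ge0$. It is *$\Gamma$-weakly dependent* if it satisfies this inequality, or if it is a mixture of origin-symmetric distributions that do.

Examples include:

- product distributions, and distributions invariant under sign changes of the coordinates, with $\Gamma=1$;
- vectors whose coordinates are functions of independent variables, each of which affects at most $\Gamma$ coordinates [Fin92];
- Gaussian copulas $x_j=g_j(\xi_j)$, where the Gaussian vector $\xi$ has a correlation matrix of norm at most $\Gamma$ [CDP15, Theorem 1];
- scale mixtures of such centered Gaussians, for instance multivariate Student distributions.

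**Theorem 1.6.** *Fix an integer $t\ge1$ and constants $p>2$, $\Gamma\ge1$ and $\lambda,\nu,\alpha>0$. In the model of Definition 1.1, let $\mathcal D$ be $\Gamma$-weakly dependent, with $\Sigma\succeq\lambda\,\mathrm{Id}$ and $\mathbb E|x_j|^p\le\nu^p$ for all $j$. Put $L=\log(dn/\delta)$, and suppose that*
$$\rho_t=\sqrt{kL/n}+\varepsilon^{1-\frac1{2t}}\Big(1+(k^{2t}L/n)^{\frac1{4t}}\Big)$$
*is below a sufficiently small constant. There is an algorithm that, given the parameters and any $R\ge\|\beta^*\|$, runs in time $(n+d)^{O(t)}\log(2+R/\sigma)$ and with probability at least $1-\delta$ achieves*
$$\|\hat\beta-\beta^*\|_\Sigma\le O(\sigma\rho_t).$$

Here $t$ is unrelated to $p$. A well-conditioned Student design with three degrees of freedom has no third moment, so [LN24] does not apply to it. Theorem 1.6 gives error $O(\sigma\varepsilon^{0.99})$ for this design in polynomial time, from $\mathrm{poly}(k,\log d,1/\varepsilon)$ samples. Mean estimation has no such guarantee, since with $p$ moments its error is $\Omega(\varepsilon^{1-1/p})$ already in dimension one.

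For a weaker adversary we can allow much more general dependence. Call a random vector $\zeta$ *$s$-sub-Gaussian* if $\mathbb Ee^{\langle\zeta,u\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$. Call it an *instrument* for $x$ if it is defined on the same probability space as $x$ and $\mathbb E\zeta x^\top=\mathrm{Id}$.

**Theorem 1.7.** *Fix an integer $t\ge2$ and constants $s,\lambda,\nu,\alpha>0$. In the model of Definition 1.1, suppose that:*

1. *$\Sigma\succeq\lambda\,\mathrm{Id}$, $\mathbb E|\langle x,u\rangle|^3\le\nu^3\|u\|^3$ for all $u$, and $\mathbb Ex_j^4\le\nu^4$ for all $j$;*
2. *$x$ has an $s$-sub-Gaussian instrument, which the algorithm neither knows nor observes;*
3. *the $\eta_i$ are iid with $\mathbb P(|\eta_i|\le\sigma)\ge\alpha$, and the corrupted matrix $X$ is independent of $\eta$.*

*Put $L=\log(d/\delta)$. If $\varepsilon$ and $k^{2t}L/n$ are below a sufficiently small constant, then an algorithm with running time $(n+d)^{O(t)}$ achieves, with probability at least $1-\delta$,*
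$$\|\hat\beta-\beta^*\|_\Sigma\le O\big(\sigma\sqrt{kL/n}+\sigma\varepsilon^{1-1/(2t)}\big).$$

Assumption 1 is that of [LN24, Theorem 1.4], which gives error $O(\sigma\sqrt\varepsilon)$. Assumption 3 restricts the adversary. It covers Huber's contamination model, and it still allows the responses to be corrupted with full knowledge of the data.

Assumption 2 holds for every *smoothed* design $x=x'+g$, where $g\sim N(0,\gamma^2\mathrm{Id})$ is independent of $x'$ and $\gamma>0$ is a constant: take $\zeta=g/\gamma^2$. It also holds for $x=A\xi$, where $A$ is unknown, $\|A\|,\|A^{-1}\|\le O(1)$, and $\xi$ has independent standardized entries with bounded fourth moments. To see this, let $a$ be $\xi$ clipped at a large constant and centered. Then $Q=\mathbb Ea\xi^\top$ is diagonal with entries at least $1/2$, and $\zeta=A^{-\top}Q^{-1}a$ is an $O(1)$-sub-Gaussian instrument.

#### 1.1.3 Lower bounds

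Let $\sigma=1$. Write $\varepsilon_s=\varepsilon^{1-1/(2s)}$ for $s\ge1$, and $\varepsilon_0=1$.

**Proposition 1.8 (Informal, see Proposition G.1).** *Fix $s\ge1$, and let $d\ge k^3$ and $n\ge\varepsilon^{-2}$. Every Statistical Query (SQ) algorithm that makes $\mathrm{poly}(d)$ queries at the accuracy of $n$ samples has error*
$$\Omega\Big(\min\big\{\varepsilon_{s-1},\ \varepsilon_s(k^{2s}/n)^{1/(4s)}\big\}\Big).$$
*This holds on designs that are regular with constant parameters for every fixed $t$.*

Taking $s=t$ shows that, for small $\varepsilon$, error $O(\varepsilon_t)$ requires $n=\Omega(k^{2t})$. It also requires $n=\Omega(k/\varepsilon_t^2)$, even without outliers and with known support. When $n<\varepsilon^{-2}$, the second requirement implies the first. Hence every entry in the last column of the table is optimal for such algorithms. Remark G.2 shows that the error at intermediate sample sizes is matched too. The lower bounds of [LN24] cover $s\in\{1,2\}$ and $\varepsilon\ge1/\mathrm{polylog}(d)$, for Gaussian designs.

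## 2 Techniques

The estimator of Theorem 1.3 has the same three steps as those of [SF24, LN24]: truncate the covariates, filter them, and minimize a penalized Huber loss. In this section all regularity parameters are constants.

**Truncation as a perturbation of the responses.** Replacing $x$ by its clipped version $z$ changes the response by $\langle x-z,\beta^*\rangle$. Liu and Novikov count the affected samples as outliers and use a threshold that grows with $1/\varepsilon$. We use the threshold $(n/L)^{1/p}$, which appears for $p=4$ in [SF24]. We then exploit the fact that the affected rows are still samples from the design. We prove that *any* perturbation of the responses of good samples costs only its truncated root mean square. This bound and strong convexity both follow from the contraction principle, and both need only $n\gtrsim kL$.

**Filtering without the covariance.** As in [DKK+22, DKLP22, LN24], empirical moment tensors are accurate entrywise, so their error in direction $u$ is controlled by $\|u\|_1$. Our filter compares the weighted $2t$-th moment with the $t$-th power of the *weighted second moment*, allowing an $\ell_1$ error term. Such comparisons are used in the dense setting in [KSS18, ZJS22]. They require no upper bound on $\Sigma$.

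**Clipping at a constant.** A regression estimator may transform the covariates before correlating them with the residuals. For example, in dimension one with symmetric noise, the equation $\sum_i\mathrm{sign}(x_i)\,\phi(y_i-x_i\beta)=0$ is unbiased for any bounded odd $\phi$, and every sample has bounded influence. This is the classical idea of bounded-influence regression [KW82].

For weakly dependent designs, clipping at a large *constant* produces a sub-Gaussian vector. All its moments are certifiably bounded by [DHPT25]. Almost every sample is affected, so the bias is large. However, given an estimate $\beta$, we can subtract $\langle x-z,\beta\rangle$ from the response. The remaining perturbation is $\langle x-z,\beta^*-\beta\rangle$, a small multiple of the current error. Our perturbation bound then halves the error in each round.

**Finding an unknown instrument.** For Theorem 1.7 we do not know which transformation to use. Instead we search for vectors $V_1,\dots,V_n$ that have certifiably bounded empirical moments and the correct correlation with the covariates. This is a convex program, similar in spirit to the debiasing program of [JM14], and the hidden instrument shows that it is feasible. The solution depends only on $X$, so it is independent of the noise. We use it in iterative hard thresholding [BD09].

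**Lower bounds.** We use the hidden-direction construction of [DKS17, DKS19, DKK+22]. We bound each Hermite coefficient separately and average over the overlap of two random supports. This avoids the factors exponential in $1/\varepsilon$ that come from bounding the full $\chi^2$-divergence.

## 3 Future Work

We do not know whether Theorem 1.7 holds against the fully adaptive adversary. That adversary could encode the noise in the corrupted covariates, and our program might then return vectors correlated with the noise. A second question concerns entrywise moments. For general regular designs, our sample size is optimal at $p=4t$, but we do not know the right exponent of $k$ when $2t\le p<4t$.

## A Properties of the Huber loss minimizer

**Conventions.** For tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. The map $\mathrm{clip}_\tau$ projects each coordinate onto $[-\tau,\tau]$, and $\mathrm{top}_k$ keeps the $k$ coordinates of largest magnitude. Running times omit polynomial factors in the bit length, and we ignore the exponentially small errors of convex solvers.

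In Appendices A–D, the constants $C,c$ depend only on $t$, and we rescale $X$ so that $\lambda=1$. Define
$$\|u\|_{\mathcal E}=\max\{\|u\|_\Sigma,\ \|u\|_1/(4\sqrt k)\}.$$
Then $\|u\|\le\|u\|_{\mathcal E}$ for all $u$. Inside the cone of (R1) this is (R1), and outside it the second term exceeds $\|u\|$.

Let $h(a)=a^2/2$ for $|a|\le2$ and $h(a)=2|a|-2$ otherwise, and let $\phi=h'$. The next lemma is a version of the standard localization argument; compare [LN24, Appendix A].

**Lemma A.1.** *Let $F:\mathbb R^d\to\mathbb R$ be convex and differentiable, and put $D(u)=F(\beta^*+u)-F(\beta^*)-\langle\nabla F(\beta^*),u\rangle$. Suppose that $g,r>0$ satisfy:*

1. *$|\langle\nabla F(\beta^*),u\rangle|\le g\|u\|_{\mathcal E}$ for all $u$;*
2. *$D(u)>3gr$ whenever $\|u\|_{\mathcal E}=\|u\|_\Sigma=r$.*

*Then every minimizer $\hat\beta$ of $F(\beta)+g\|\beta\|_1/\sqrt k$ satisfies $\|\hat\beta-\beta^*\|_{\mathcal E}<r$.*

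*Proof.* Suppose not. By convexity, there is $u$ with $\|u\|_{\mathcal E}=r$ such that the objective at $\beta^*+u$ is at most the objective at $\beta^*$. Since $\beta^*$ is $k$-sparse,
$$\|\beta^*+u\|_1-\|\beta^*\|_1\ge\|u\|_1-2\sqrt k\|u\|\ge\|u\|_1-2\sqrt k\,r.$$
Together with (1), this gives $D(u)+g\|u\|_1/\sqrt k\le3gr$. As $D\ge0$, we get $\|u\|_1\le3\sqrt k\,r$, and therefore $\|u\|_\Sigma=r$. Now $D(u)\le3gr$ contradicts (2). ∎

## B Heavy-tailed Designs

Let $\tau=\nu(n/L)^{1/p}$, $z_i=\mathrm{clip}_\tau X_i^*$ and $Z_i=\mathrm{clip}_\tau X_i$. Let $w\in[0,1/n]^n$ be the output of Algorithm C.1 on $Z_1,\dots,Z_n$. Fix a sufficiently large absolute constant $C_0$.

**Theorem B.1 (General formulation).** *There are constants $C_1,C_2$ depending only on $t$ such that, under the assumptions of Theorem 1.3, the following holds with probability at least $1-\delta/2$.*

*Let $\varsigma\ge\sigma$ and $\tilde y\in\mathbb R^n$ be arbitrary, possibly depending on the data. Put $b_i=\tilde y_i-\langle z_i,\beta^*\rangle-\eta_i$, and suppose that*
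$$\frac1n\sum_{i\in G}\min\{b_i^2/\varsigma^2,1\}\le C_0\rho^2.\tag{B.1}$$
*Then every minimizer $\hat\beta$ of*
$$F(\beta)+\frac{C_1\varsigma\rho}{\sqrt k}\|\beta\|_1,\qquad F(\beta)=\varsigma^2\sum_iw_i\,h\Big(\frac{\tilde y_i-\langle Z_i,\beta\rangle}{\varsigma}\Big),\tag{B.2}$$
*satisfies $\|\hat\beta-\beta^*\|_{\mathcal E}\le C_2\varsigma\rho/\alpha$.*

We condition on $\eta$ throughout the proof. Since $\nu^2\ge\Sigma_{11}\ge1$, both $\varepsilon$ and $\sqrt{kL/n}$ are at most $\rho\le c\alpha/H^2$. In particular $n\ge L$, and $\nu\le\tau\le\nu\sqrt{n/L}$.

### B.1 Truncation

Let $x\sim\mathcal D$ and $z=\mathrm{clip}_\tau x$. By (R2), for $0\le m\le p$,
$$\mathbb E|x_j|^m\mathbf 1[|x_j|>\tau]\le\nu^p\tau^{m-p}=\tau^mL/n.\tag{B.3}$$
In particular, $\mathbb E|x_j-z_j|\le\nu\sqrt{L/n}$.

**Lemma B.2.** *With probability at least $1-\delta/8$,*
$$\Big\|\frac1n\sum_iz_i^{\otimes2t}-\mathbb Ex^{\otimes2t}\Big\|_\infty\le\Delta:=C\tau^{2t}L/n,$$
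*and, if $t\ge2$, also $\|\frac1n\sum_iz_iz_i^\top-\Sigma\|_\infty\le\Delta_2:=C\nu^2\sqrt{L/n}$.*

*Proof.* Clipping changes a product of $m$ coordinates only if the largest of them exceeds $\tau$ in magnitude. The change is then at most the $m$-th power of that magnitude. So (B.3) gives $\|\mathbb Ez^{\otimes m}-\mathbb Ex^{\otimes m}\|_\infty\le m\tau^mL/n$.

An entry of $z^{\otimes2t}$ is bounded by $\tau^{2t}$. Its second moment is at most $\max_j\mathbb Ez_j^{4t}\le\tau^{4t-p}\nu^p=\tau^{4t}L/n$. Fact H.1 and a union bound over the $d^{2t}$ entries prove the first claim.

If $t\ge2$, then $p>4$. Entries of $zz^\top$ are then bounded by $\tau^2\le\nu^2\sqrt{n/L}$ and have second moment at most $\nu^4$. The same argument proves the second claim. ∎

**Lemma B.3.** *Fix $I\subseteq[n]$ and a $1$-Lipschitz function $f$ with $f(0)=0$. With probability at least $1-\delta/8$, for all $u$ with $\|u\|_{\mathcal E}\le1$,*
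$$\Big|\frac1n\sum_{i\in I}\big(f(\langle z_i,u\rangle)-\mathbb Ef(\langle x,u\rangle)\big)\Big|\le C\rho .$$

*Proof.* Replacing $\mathbb Ef(\langle x,u\rangle)$ by $\mathbb Ef(\langle z,u\rangle)$ costs at most $\|u\|_1\nu\sqrt{L/n}\le4\rho$. Let
$$W=\sup_{\|u\|_1\le4\sqrt k}\Big|\sum_{i\in I}\big(f(\langle z_i,u\rangle)-\mathbb Ef(\langle z,u\rangle)\big)\Big|,$$
and let $\theta=\sqrt{L/n}/\nu\le1/\tau$. Let $\xi_i$ be independent random signs. By Fact H.2 and the inequality $e^a\le1+a+a^2$ for $|a|\le1$,
$$\mathbb E\exp\Big(\frac{\theta W}{16\sqrt k}\Big)\le\mathbb E\exp\Big(\theta\Big\|\sum_{i\in I}\xi_iz_i\Big\|_\infty\Big)\le2d\,e^{n\theta^2\nu^2}=2d\,e^L.$$
By Markov's inequality, $W\le C\sqrt k\,L/\theta\le Cn\rho$ with the required probability. ∎

### B.2 Gradient Bound

Define
$$\omega_i=\tfrac1n-w_i\mathbf 1[i\in G],\qquad m^*(u)=\frac1n\sum_i\langle z_i,u\rangle^{2t},\qquad m_w(u)=\sum_iw_i\langle Z_i,u\rangle^{2t}.$$
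On the event of Lemma B.2, Lemma C.2 gives $\sum_i\omega_i\le2\varepsilon$. It also gives, for $\|u\|_{\mathcal E}\le1$,
$$\varepsilon^{1-\frac1{2t}}\max\{m^*(u),m_w(u)\}^{\frac1{2t}}\le C\varepsilon^{1-\frac1{2t}}\big(M+\sqrt k\,\Delta^{\frac1{2t}}\big)\le C\rho.\tag{B.4}$$

**Lemma B.4.** *On the event of Lemma B.2, and outside an event of probability $\delta/4$, every pair $(\varsigma,\tilde y)$ satisfying (B.1) has $|\langle\nabla F(\beta^*),u\rangle|\le C_1\varsigma\rho\|u\|_{\mathcal E}$ for all $u$.*

*Proof.* Let $\|u\|_{\mathcal E}\le1$ and $e_i=\min\{|b_i|/\varsigma,1\}$. Since $\phi$ is $1$-Lipschitz and bounded by $2$,
$$\frac{|\langle\nabla F(\beta^*),u\rangle|}{\varsigma}\le\Big|\frac1n\sum_i\phi(\eta_i/\varsigma)\langle z_i,u\rangle\Big|+2\sum_i\omega_i|\langle z_i,u\rangle|+2\sum_{i\notin G}w_i|\langle Z_i,u\rangle|+\frac4n\sum_{i\in G}e_i|\langle z_i,u\rangle|.$$

*First term.* Order the indices so that $\eta_1\le\dots\le\eta_n$. For every $\varsigma$, the sequence $\phi(\eta_i/\varsigma)$ is monotone and lies in $[-2,2]$. Summation by parts gives
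$$\Big\|\sum_i\phi(\eta_i/\varsigma)z_i\Big\|_\infty\le6\max_{m\le n}\Big\|\sum_{i\le m}z_i\Big\|_\infty .$$
We have $\|\mathbb Ez\|_\infty\le\nu\sqrt{L/n}$. By Fact H.1, the right side is therefore at most $C\nu\sqrt{nL}$ with probability $1-\delta/8$. So the first term is at most $C\rho$.

*Second and third terms.* The weights in these sums total at most $2\varepsilon$ and $\varepsilon$, respectively. By Hölder's inequality and (B.4), both terms are at most $C\rho$.

*Fourth term.* We have $h(a)=\sup_{|e|\le2}(ae-e^2/2)$, so
$$e_i|\langle z_i,u\rangle|\le\frac{h(\rho\langle z_i,u\rangle)}{\rho}+\frac{e_i^2}{2\rho}.$$
The function $f(a)=h(\rho a)/(2\rho)$ is nonnegative and $1$-Lipschitz, and $\mathbb Ef(\langle x,u\rangle)\le\rho/4$. Lemma B.3 with $I=[n]$, together with (B.1), bounds the fourth term by $C\rho$. ∎

### B.3 Strong Convexity

**Lemma B.5.** *On the event of Lemma B.2, and outside an event of probability $\delta/8$, the following holds. If $\varsigma\ge\sigma$ and $\tilde y$ satisfy (B.1), and $\|u\|_{\mathcal E}=\|u\|_\Sigma=r\le\varsigma/(2H)$, then $D(u)\ge\alpha r^2/8$.*

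*Proof.* For $|a|\le3/2$ and all $a'$,
$$h(a+a')-h(a)-\phi(a)a'\ge\tfrac12\min\{a'^2,1/4\},$$
and the left side is nonnegative for every $a$. Let $I=\{i:|\eta_i|\le\sigma\}$, $J=\{i\in I\cap G:|b_i|\le\varsigma/2\}$ and $v=u/r$. Then
$$D(u)\ge\frac{r^2}2\sum_{i\in J}w_i\min\{\langle z_i,v\rangle^2,H^2\}.$$

Apply Lemma B.3 to $I$ and $f(a)=\min\{a^2,H^2\}/(2H)$. By (R3),
$$\frac1n\sum_{i\in I}\min\{\langle z_i,v\rangle^2,H^2\}\ge\frac\alpha2-CH\rho.$$
By (B.1), at most $4C_0\rho^2n$ indices in $G$ have $|b_i|>\varsigma/2$. Since also $\sum_i\omega_i\le2\varepsilon$,
$$D(u)\ge\frac{r^2}2\Big(\frac\alpha2-CH\rho-H^2(2\varepsilon+4C_0\rho^2)\Big).$$
This is at least $\alpha r^2/8$, because $\varepsilon\le\rho\le c\alpha/H^2$. ∎

### B.4 Putting everything together

*Proof of Theorem B.1.* The events of Lemmas B.2, B.4 and B.5 hold together with probability at least $1-\delta/2$. Let $g=C_1\varsigma\rho$ and $r=25g/\alpha$. For small $c$ we have $r\le\varsigma/(2H)$. Moreover, $\alpha r^2/8>3gr$. Lemma A.1 gives the claim with $C_2=25C_1$. ∎

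*Proof of Theorem 1.3.* The algorithm minimizes (B.2) with $\tilde y=y$ and $\varsigma=\sigma$. For $i\in G$ we have $b_i=\langle X_i^*-z_i,\beta^*\rangle$. By (B.3), each of these $n$ independent inner products is nonzero with probability at most $kL/n$. By Fact H.1, with probability $1-\delta/2$ at most $C_0kL\le C_0\rho^2n$ of them are nonzero. So (B.1) holds, and Theorem B.1 applies. ∎

## C Filtering

Let $\mathcal P$ be the set of linear functionals $\tilde{\mathbb E}$ on forms of degree $2t$ in $u$ such that
$$\tilde{\mathbb E}f^2\ge0\ \text{ for every form } f \text{ of degree } t,\qquad\|\tilde{\mathbb E}u^{\otimes2t}\|_1\le1 .$$
Linear optimization over $\mathcal P$ is a semidefinite program of size $d^{O(t)}$. We use three properties of $\mathcal P$:

- it contains evaluation at every $u$ with $\|u\|_1\le1$;
- its elements are nonnegative on forms of degree $2t$ that are sums of squares;
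- its elements satisfy $|\tilde{\mathbb E}\langle T,u^{\otimes2t}\rangle|\le\|T\|_\infty$ for every tensor $T$.

Put $q_w(u)=\sum_iw_i\langle Z_i,u\rangle^2$ and $q^*(u)=\frac1n\sum_i\langle z_i,u\rangle^2$. Let $P_w=M^{2t}\|u\|^{2t}$ in case (a) of (R4), and $P_w=(8M^2q_w)^t$ in case (b). The reweighting rule below is the standard one [DK23].

**Algorithm C.1.**

1. Set $w_i=1/n$ for all $i$.
2. Find $\tilde{\mathbb E}\in\mathcal P$ that maximizes $\tilde{\mathbb E}[m_w-2P_w]$. If the maximum is at most $2\cdot8^t\Delta$, return $w$.
3. Let $s_i=\tilde{\mathbb E}\langle Z_i,u\rangle^{2t}$. Multiply each $w_i$ by $1-s_i/\max_{j:w_j>0}s_j$, and go to step 2.

Each round sets a new weight to zero, so there are at most $n$ rounds.

In case (b) we will use the inequalities
$$M^2\varepsilon^{1-1/t}\le\tfrac1{32},\qquad2M^2\Delta_2\le\Delta^{1/t}.\tag{C.1}$$
To verify them, note that $M^2\le H^{2(1-1/t)}$ and $t\ge2$. Hence $M^2\varepsilon^{1-1/t}\le(H^2\varepsilon)^{1-1/t}\le\sqrt c$. Also, $p\le4t$ gives $\Delta^{1/t}\ge\nu^2(L/n)^{1/(2t)}$. Therefore
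$$M^2\Delta_2/\Delta^{1/t}\le C\big(H^2\sqrt{L/n}\big)^{1-1/t}\le C\sqrt c .$$

**Lemma C.2.** *On the event of Lemma B.2, the output satisfies $\sum_i\omega_i\le2\varepsilon$. Moreover, for $\|u\|_{\mathcal E}\le1$,*
$$\max\{m^*(u),m_w(u)\}^{1/(2t)}\le C\big(M+\sqrt k\,\Delta^{1/(2t)}\big).$$

*Proof.* We show by induction that the weight removed from $G$ is at most the weight removed from its complement. This invariant implies $\sum_i\omega_i\le2\varepsilon$. If it holds and the algorithm reaches step 3, then by Lemma D.2,
$$\sum_iw_is_i=\tilde{\mathbb E}m_w>2(\tilde{\mathbb E}P_w+8^t\Delta)\ge2\tilde{\mathbb E}m^*\ge2\sum_{i\in G}w_is_i .$$
So step 3 preserves the invariant.

The bound on $m^*$ follows from (R4) and Lemma B.2. At termination, by homogeneity, every $u$ satisfies
$$m_w(u)\le2P_w(u)+2\cdot8^t\Delta\|u\|_1^{2t}.$$
This proves the bound on $m_w$ in case (a). In case (b) it gives
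$$m_w(u)^{1/t}\le16M^2q_w(u)+16\Delta^{1/t}\|u\|_1^2 .$$
Apply Lemma B.2 to the terms of $q_w$ in $G$, and Hölder's inequality to the others. We get
$$q_w(u)\le\|u\|_\Sigma^2+\Delta_2\|u\|_1^2+\varepsilon^{1-1/t}m_w(u)^{1/t}.$$
By (C.1), the last two inequalities imply $m_w(u)^{1/t}\le32M^2\|u\|_\Sigma^2+48\Delta^{1/t}\|u\|_1^2$. ∎

## D Sum-of-Squares Certificates

Fix $\tilde{\mathbb E}\in\mathcal P$. For a positive semidefinite quadratic form $q$, write $[q]=(\tilde{\mathbb E}q^t)^{1/t}$. We identify quadratic forms with their symmetric matrices.

**Lemma D.1.** *For positive semidefinite $q,q'$,*
$$[q]\le[q+q']\le[q]+[q']\qquad\text{and}\qquad[q]\le2[q']+2\|q-q'\|_\infty .$$

*Proof.* Let $\Phi(a,b)$ be a binary form of degree $t$ that is nonnegative on $[0,\infty)^2$. Factor it over $\mathbb R$. Linear factors that vanish inside the quadrant have even multiplicity. So $\Phi$ is a product of linear forms with nonnegative coefficients and of positive semidefinite quadratic forms. Each factor becomes a sum of squares when we substitute $(a,b)=(q,q')$. Hence $\tilde{\mathbb E}\Phi(q,q')\ge0$.

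The choice $\Phi=(a+b)^t-a^t$ gives the first inequality. For the second, take $\Phi=\theta^{1-t}a^t+(1-\theta)^{1-t}b^t-(a+b)^t$ and optimize over $\theta\in(0,1)$.

For the third, take $\Phi=2^tb^t+2^{t-1}(a-b)^t-a^t$. If $a\ge b$, this is nonnegative by convexity. If $a<b$, it is at least $(2^t-2^{t-1}-1)b^t\ge0$. Finally, $|\tilde{\mathbb E}(q-q')^t|\le\|q-q'\|_\infty^t$. ∎

**Lemma D.2.** *On the event of Lemma B.2, if $w\in[0,1/n]^n$ satisfies $\sum_i\omega_i\le2\varepsilon$, then $\tilde{\mathbb E}m^*\le\tilde{\mathbb E}P_w+8^t\Delta$.*

*Proof.* Case (a) is immediate from (R4) and Lemma B.2. In case (b), put $a=(\tilde{\mathbb E}m^*)^{1/t}$. By (R4), Lemma B.2 and Lemma D.1,
$$a\le M^2[\Sigma]+\Delta^{1/t}\le2M^2[q^*]+2M^2\Delta_2+\Delta^{1/t}.$$
We have $q^*\preceq q_w+\sum_i\omega_i\langle z_i,u\rangle^2$. So Lemma D.1 and Hölder's inequality give
$$[q^*]\le[q_w]+\sum_i\omega_i\big(\tilde{\mathbb E}\langle z_i,u\rangle^{2t}\big)^{1/t}\le[q_w]+(2\varepsilon)^{1-1/t}a .$$
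Using (C.1), we obtain $a\le4M^2[q_w]+4\Delta^{1/t}$. Raising this to the power $t$ proves the claim. ∎

**Fact D.3 ([DHPT25, Theorem 1.6]).** *There is an absolute constant $C$ such that, for every $s$-sub-Gaussian vector $\zeta$ and every integer $t\ge1$, the polynomial $(Cs\sqrt t)^{2t}\|u\|^{2t}-\mathbb E\langle\zeta,u\rangle^{2t}$ is a sum of squares.*

## E Weakly Dependent Designs

**Lemma E.1.** *Let $x$ be $\Gamma$-weakly dependent with finite second moments, and let $a=\mathrm{clip}_Tx$ for some $T\ge0$. Then $a-\mathbb Ea$ is $\sqrt\Gamma\,T$-sub-Gaussian, and*
$$\mathrm{Var}\langle x-a,u\rangle\le\Gamma\sum_ju_j^2\,\mathbb E(x_j-a_j)^2 .$$

*Proof.* Suppose first that $x$ satisfies the $\Gamma$-Hölder inequality. For bounded centered functions $g_j$ and real $\theta$,
$$\log\mathbb Ee^{\theta\sum_jg_j(x_j)}\le\frac1\Gamma\sum_j\log\mathbb Ee^{\Gamma\theta g_j(x_j)}.$$
Taking $g_j=u_j(a_j-\mathbb Ea_j)$ and applying Hoeffding's lemma proves the first claim. Letting $\theta\to0$ gives $\mathrm{Var}\sum_jg_j\le\Gamma\sum_j\mathrm{Var}\,g_j$. This extends to square-integrable $g_j$ by approximation, which proves the second claim.

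In a mixture of symmetric distributions, $a$ and $x-a$ have mean zero in every component. So both bounds can be averaged over the components. ∎

*Proof of Theorem 1.6.* Rescale so that $\lambda=1$. Lemma E.1 with $T=0$ gives $\|\Sigma\|\le\Gamma\nu^2$, so it suffices to bound the Euclidean error.

*Pairing.* Match the samples uniformly at random into $n'=\lfloor n/2\rfloor$ pairs. For a pair $(i,i')$, form
$$\bar X=X_i-X_{i'},\qquad\bar y=y_i-y_{i'},\qquad Z=\mathrm{clip}_TX_i-\mathrm{clip}_TX_{i'}.$$
Let $\bar x,z$ be the uncorrupted versions of $\bar X,Z$, and let $e=\bar x-z$. Given the matching, the uncorrupted pairs are iid, and at most $3\varepsilon n'$ pairs are corrupted.

The expected fraction of pairs in which both noises lie in $[-\sigma,\sigma]$ is at least $\alpha^2-1/n$. By Fact H.4, with probability $1-\delta/4$ this fraction is at least $\alpha'=\alpha^2/2$. So the new noise has parameters $(2\sigma,\alpha')$. From now on, $i$ indexes pairs.

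*Choice of $T$.* Let $\theta=\min\{1/4,\alpha'/(4C_2)\}$, and recall that $C_2$ depends only on $t$. Choose a constant $T$ with $2\Gamma\nu^pT^{2-p}\le\theta^2$. By Lemma E.1,
$$\mathbb E\langle e,u\rangle^2\le\theta^2\|u\|^2,\qquad\mathbb E\langle z,u\rangle^2\ge(\sqrt2-\theta)^2\|u\|^2\ge\|u\|^2.\tag{E.1}$$
Moreover, $z$ is $\sqrt{2\Gamma}\,T$-sub-Gaussian and $\|z\|_\infty\le2T$. By Fact D.3, the law of $z$ is $(t,4t,1,2T,M,H)$-regular for some constants $M,H$.

We apply Theorem B.1 to this design, with $\delta/n$ in place of $\delta$. Its parameter $\rho$ is $\Theta(\rho_t)$. Its clipping step changes nothing, since $\tau\ge2T$.

*The remainder.* Consider the sets $\{e:\langle e,u\rangle^2>a\}$, where $u$ is $2k$-sparse and $a>0$. Their shatter coefficient on $2n'$ points is at most $(dn)^{O(k)}$. By Fact H.3, with probability $1-\delta/4$, the empirical measure of each such set is at most twice its probability plus $C'kL/n'$, where $C'$ is an absolute constant. Integrate over $a\in(0,\varsigma^2)$ and use (E.1). For all $2k$-sparse $u$ and all $\varsigma>0$, we get
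$$\frac1{n'}\sum_i\min\{\langle e_i,u\rangle^2/\varsigma^2,1\}\le2\theta^2\|u\|^2/\varsigma^2+C'\rho^2.\tag{E.2}$$

*Iteration.* Let $\varsigma_j=2^{J-j}\cdot2\sigma$, where $J\ge0$ is the least integer with $2C_2\varsigma_0\rho/\alpha'\ge R$. Start from $\beta_0=0$. For $j<J$, let $\hat\beta$ minimize (B.2) with
$$\varsigma=\varsigma_{j+1},\qquad\tilde y_i=\bar y_i-\langle\bar X_i-Z_i,\beta_j\rangle,$$
and set $\beta_{j+1}=\mathrm{top}_k\hat\beta$.

We claim that $\|\beta_j-\beta^*\|\le2C_2\varsigma_j\rho/\alpha'$ for all $j\le J$. This holds for $j=0$. Suppose it holds for $j$. For good pairs, $b_i=\langle e_i,u\rangle$, where $u=\beta^*-\beta_j$ is $2k$-sparse and $\theta\|u\|\le\varsigma_{j+1}\rho$. By (E.2), condition (B.1) holds as long as $C_0\ge2+C'$. Theorem B.1 then gives $\|\hat\beta-\beta^*\|\le C_2\varsigma_{j+1}\rho/\alpha'$. Since $\beta_{j+1}$ is a nearest $k$-sparse vector to $\hat\beta$, its error is at most twice this.

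Thus $\beta_J$ has error $O(\sigma\rho_t)$, and $J=O(\log(2+nR/\sigma))$. ∎

## F Designs with an Unknown Instrument

In this section we prove Theorem 1.7. Constants may depend on $t,s,\lambda,\nu,\alpha$. We use a constant number of events, each failing with probability at most $\delta$, and rescale $\delta$ at the end.

Replace the samples by differences of consecutive pairs. This multiplies $\varepsilon$ by at most $3$, and assumptions 1–3 persist with other constants. The new instrument is $(\zeta-\zeta')/2$. After rescaling, we may therefore assume that $\lambda=\sigma=1$ and that the noise is symmetric.

### F.1 Initial estimate

With probability $1-\delta$, at least $\alpha n/2$ noise entries lie in $[-1,1]$. Run the algorithm of Theorem 1.3 with $(t,p)=(1,4)$ and $M=\nu$. Let $Z_i$ and $w$ be its clipped rows and weights, which depend only on $X$. Let $\beta_0$ be $\mathrm{top}_k$ of its output. Since $n\ge k^2L$, Appendices B and C give
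$$\|\beta_0-\beta^*\|\le C(\sqrt\varepsilon+\sqrt{kL/n}),\qquad\sum_i\omega_i\le2\varepsilon,\qquad\sum_iw_i\langle Z_i,u\rangle^2\le C\|u\|^2\tag{F.1}$$
for all $2k$-sparse $u$. They also show that the set $B=\{i:y_i\ne\langle Z_i,\beta^*\rangle+\eta_i\}$ has size at most $\varepsilon'n$, where $\varepsilon'=\varepsilon+C_0kL/n$.

### F.2 Finding the instruments

Let $M_\zeta=Cs\sqrt t$ be the constant of Fact D.3. Let $\mathcal B$ be the set of matrices $\begin{pmatrix}U&W\\W^\top&U'\end{pmatrix}\succeq0$ with $d\times d$ blocks such that $\mathrm{Tr}\,U,\mathrm{Tr}\,U'\le1$ and $\|U\|_1,\|U'\|_1,\|W\|_1\le2k$. We look for $V_1,\dots,V_n\in\mathbb R^d$ such that
$$\tilde{\mathbb E}\sum_iw_i\langle V_i,u\rangle^{2t}\le M_\zeta^{2t}\,\tilde{\mathbb E}\|u\|^{2t}+k^{-t}\quad\text{for all }\tilde{\mathbb E}\in\mathcal P,\tag{F.2}$$
$$\Big|\sum_iw_iV_i^\top WZ_i-\mathrm{Tr}\,W\Big|\le\alpha/100\quad\text{for all matrices in }\mathcal B.\tag{F.3}$$
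Here $\mathcal P$ consists of functionals of degree $2t$.

**Lemma F.1.** *With probability $1-O(\delta)$, these constraints are feasible even if $k^{-t}$ and $\alpha/100$ are halved.*

*Proof.* Couple an instrument $\zeta_i$ with each $X_i^*$, independently over $i$. Let $\bar\zeta_i$ be $\zeta_i$ clipped as in Appendix B with $p=4t$. Take $V_i=\bar\zeta_i$ for $i\in G$, and $V_i=0$ otherwise. The proof of Lemma B.2 uses only (R2), so
$$\Big\|\frac1n\sum_i\bar\zeta_i^{\otimes2t}-\mathbb E\zeta^{\otimes2t}\Big\|_\infty\le C\sqrt{L/n}\le k^{-t}/2.\tag{F.4}$$
Together with Fact D.3, this proves (F.2).

The entries of $\bar\zeta_iz_i^\top$ are bounded by $C\sqrt{n/L}$ and have bounded second moments. By (B.3) and Cauchy–Schwarz, their means are within $C\sqrt{L/n}$ of the entries of $\mathbb E\zeta x^\top=\mathrm{Id}$. Fact H.1 then gives $\|\frac1n\sum_i\bar\zeta_iz_i^\top-\mathrm{Id}\|_\infty\le C\sqrt{L/n}$.

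For a matrix in $\mathcal B$ we have $(\zeta^\top Wz)^2\le(\zeta^\top U\zeta)(z^\top U'z)$ for all vectors $\zeta,z$. So the left side of (F.3) is at most
$$Ck\sqrt{L/n}+\Big(\sum_i\omega_i\,\bar\zeta_i^\top U\bar\zeta_i\Big)^{1/2}\Big(\frac1n\sum_iz_i^\top U'z_i\Big)^{1/2}.$$
By Lemma B.2, the last average is at most $\|\Sigma\|+Ck\sqrt{L/n}\le C$. By (F.4) and Jensen's inequality over the eigenvectors of $U$,
$$\frac1n\sum_i(\bar\zeta_i^\top U\bar\zeta_i)^t\le\mathbb E(\zeta^\top U\zeta)^t+2^t\le M_\zeta^{2t}+2^t.$$
Hölder's inequality now gives $\sum_i\omega_i\bar\zeta_i^\top U\bar\zeta_i\le C\varepsilon^{1-1/t}$. The total is at most $Ck\sqrt{L/n}+C\varepsilon^{1/4}\le\alpha/200$. ∎

The function $V\mapsto\tilde{\mathbb E}\langle V,u\rangle^{2t}$ is convex, because its Hessian is $2t(2t-1)\tilde{\mathbb E}[\langle V,u\rangle^{2t-2}uu^\top]\succeq0$. So the constraints are convex, and semidefinite programming provides a separation oracle.

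Use the variables $w_i^{1/(2t)}V_i$ for the indices with $w_i>0$. By (F.2), the feasible set lies in a ball of polynomial radius. By the slack in Lemma F.1, it contains a ball of inverse polynomial radius. The ellipsoid method therefore finds a solution in time $(n+d)^{O(t)}$. This solution is a function of $X$ alone.

For all $2k$-sparse unit vectors $u,v$, the solution satisfies
$$\sum_iw_i\langle V_i,v\rangle^{2t}\le C,\qquad\Big|\sum_iw_i\langle V_i,v\rangle\langle Z_i,u\rangle-\langle v,u\rangle\Big|\le\alpha/100.\tag{F.5}$$

### F.3 Iteration

Let $\psi=\arctan$ and $a=\mathbb E\psi'(\eta_1)\ge\alpha/2$. By symmetry, $\mathbb E\psi(\eta_1)=0$. By (F.5), $\sum_iw_i^2V_{ij}^2\le C/n$ for every $j$. Also, $\|Z_i\|_\infty\le\nu(n/L)^{1/4}$.

Since $X$ is independent of $\eta$, we can apply Hoeffding's inequality conditionally on $X$. With probability $1-\delta$,
$$\Big\|\sum_iw_i\psi(\eta_i)V_i\Big\|_\infty\le C\sqrt{L/n},\qquad\Big\|\sum_iw_i(\psi'(\eta_i)-a)V_iZ_i^\top\Big\|_\infty\le C(L/n)^{1/4},\tag{F.6}$$
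and $|\sum_iw_i(\psi'(\eta_i)-a)|\le C\sqrt{L/n}$.

Define
$$\hat a=\sum_iw_i\psi'(y_i-\langle Z_i,\beta_0\rangle),\qquad S(\beta)=\sum_iw_i\,\psi(y_i-\langle Z_i,\beta\rangle)\,V_i.$$
The function $\psi'$ is bounded and Lipschitz. So (F.1) gives
$$|\hat a-a|\le C\big(\varepsilon'+\sqrt{L/n}+\|\beta_0-\beta^*\|\big)\le\alpha/100 .$$
The algorithm iterates $\beta_{j+1}=\mathrm{top}_k(\beta_j+S(\beta_j)/\hat a)$.

Let $u=\beta^*-\beta_j$, let $v$ be a $2k$-sparse unit vector, and put $\rho'=\sqrt{kL/n}+\varepsilon^{1-1/(2t)}$. Replace $y_i$ by $\langle Z_i,\beta^*\rangle+\eta_i$ for $i\in B$. By Hölder's inequality and (F.5), this changes $\langle S(\beta_j),v\rangle$ by at most $C\varepsilon'^{\,1-1/(2t)}\le C\rho'$.

Next, for all real $b$,
$$|\psi(\eta_i+b)-\psi(\eta_i)-\psi'(\eta_i)b|\le\min\{b^2,|b|\}\le|b|^{3/2}.$$
We use this with $b=\langle Z_i,u\rangle$. By Hölder's inequality with exponents $4$ and $4/3$, together with (F.1) and (F.5),
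$$\sum_iw_i|\langle V_i,v\rangle|\,|\langle Z_i,u\rangle|^{3/2}\le C\|u\|^{3/2}.$$
Bounding the constant and linear terms by (F.5) and (F.6), we obtain
$$|\langle S(\beta_j)-\hat au,v\rangle|\le C\rho'+\Big(\frac\alpha{50}+Ck(L/n)^{1/4}+C\|u\|^{1/2}\Big)\|u\|.$$
Since $t\ge2$, the quantity $k^4L/n$ is small. So the bracket is at most $\hat a/4$ whenever $\|u\|$ is below a suitable constant $c_1$.

Let $\Omega$ be the union of the supports of $\beta_{j+1}$ and $\beta^*$. On $\Omega$, the vector $\beta_j+S(\beta_j)/\hat a$ is at least as close to $\beta_{j+1}$ as to $\beta^*$. Hence
$$\|\beta_{j+1}-\beta^*\|\le2\big\|(S(\beta_j)/\hat a-u)_\Omega\big\|\le\tfrac12\|\beta_j-\beta^*\|+C\rho'.$$
By (F.1) and the smallness of $\rho'$, all iterates stay within distance $c_1$ of $\beta^*$. After $O(\log n)$ steps the error is $O(\rho')$. Since $\|\Sigma\|\le\nu^2$, Theorem 1.7 follows. ∎

## G Lower bounds

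For a query $F:\mathbb R^{d+1}\to[0,1]$ with mean $\mu$, the oracle $\mathrm{VSTAT}(n)$ of [FGR+17] may return any value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

Let $\mathcal C$ be the class of distributions $(1-\varepsilon)P+\varepsilon P'$, where $P'$ is arbitrary and $P$ is the law of $(x,\langle x,\beta^*\rangle+\eta)$. Here:

- $\beta^*$ is $k$-sparse;
- $\eta$ is independent of $x$ and has density $f(y)=e^{-|y|}/2$;
- $x$ is symmetric, and its density is between $1/2$ and $3/2$ times that of $N(0,\mathrm{Id})$.

These designs are regular for every $t$, with $p=4t$, $\lambda=1/2$ and constant $\nu,M,H$. For (R4), note that $\frac32(2t-1)!!\,\|u\|^{2t}-\mathbb E\langle x,u\rangle^{2t}$ is the integral of $\langle x,u\rangle^{2t}$ against a nonnegative measure, and hence a sum of squares.

**Proposition G.1.** *For every integer $s\ge1$ there are $c_s,d_s>0$ with the following property. Let $d\ge\max\{k^3,d_s\}$, $0<\varepsilon\le1/2$ and $n\ge\varepsilon^{-2}$, and let $\ell\ge1$ be an integer. No algorithm that makes at most $d^{\ell/5}$ queries to $\mathrm{VSTAT}(n)$ achieves*
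$$\|\hat\beta-\beta^*\|\le c_s\min\Big\{\varepsilon_{s-1},\ \varepsilon_s\big((k/\ell)^{2s}/n\big)^{1/(4s)}\Big\}$$
*with probability $2/3$ on every instance in $\mathcal C$.*

*Proof.* Constants depend only on $s$. For small constants $c,c'$, put
$$R=c\min\big\{\varepsilon_{s-1}/\varepsilon,\ \sqrt{k/\ell}\,(\varepsilon^2n)^{-1/(4s)}\big\},\qquad b=c'\varepsilon R .$$
It suffices to rule out error $b/4$.

If $R<1$, take a Gaussian design and $\beta^*\in\{0,be_1\}$. The two clean laws are within total variation distance $b\le\varepsilon$. So they have a common contamination, on which no algorithm can succeed for both. From now on, assume $R\ge1$.

*The design.* Let $\varphi$ be the standard normal density and $\mathrm{He}_m$ the monic Hermite polynomials, so that $\int\mathrm{He}_m(\xi)\varphi(\xi-a)\,d\xi=a^m$. The index $l$ ranges over $\{\pm1,\dots,\pm s\}$.

Let $\pi$ be the polynomial of degree at most $2s-1$ with $\int_{-1}^1\pi=0$ and
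$$(1-\varepsilon)\int_{-1}^1\pi\,\mathrm{He}_m=-\frac{\varepsilon}{2s}\sum_l(lR)^m\qquad(1\le m\le2s-1).\tag{G.1}$$
The right side vanishes for odd $m$. So $\pi$ is even, and it is zero if $s=1$. If $s\ge2$, then $|\pi|\le C\varepsilon R^{2s-2}\le\varphi(1)/2$ on $[-1,1]$. Thus $A=\varphi+\pi\mathbf 1_{[-1,1]}$ is an even density between $\varphi/2$ and $3\varphi/2$.

*The outliers.* For $0\le m\le2s-1$, let
$$\mu_m(y)=(1-\varepsilon)\int\mathrm{He}_m(\xi)A(\xi)\Big(\frac{f(y-b\xi)}{f(y)}-1\Big)d\xi .$$
The bracket is at most $e^{b|\xi|}-1$ in absolute value. Hence $|\mu_m(y)|\le Cb$, uniformly in $y$.

Solve the Vandermonde system
$$\sum_l\gamma_l(y)=0,\qquad\sum_l\gamma_l(y)(lR)^m=-\mu_m(y)\quad(1\le m\le2s-1).$$
The solution satisfies $|\gamma_l(y)|\le Cb/R\le\varepsilon/(2s)$. Define
$$q(\xi,y)=(1-\varepsilon)A(\xi)f(y-b\xi)+f(y)\sum_l\Big(\frac\varepsilon{2s}+\gamma_l(y)\Big)\varphi(\xi-lR).$$
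The second summand is nonnegative and has mass $\varepsilon$. The $y$-marginal is $q(y)=f(y)(1+\mu_0(y))\ge f(y)/2$.

Put $\theta_m(y)=\mathbb E_q[\mathrm{He}_m(\xi)\mid y]$. By (G.1) and the choice of $\gamma_l$, we have $\theta_m=0$ for $1\le m\le2s-1$.

For a $k$-element set $S\subseteq[d]$, let $v=\mathbf 1_S/\sqrt k$. Let $Q_v$ be the law under which $(\langle x,v\rangle,y)$ has density $q$ and the component of $x$ orthogonal to $v$ is an independent standard Gaussian. Then $Q_v\in\mathcal C$, with $\beta^*=bv$. Let $Q_0$ be the product of $N(0,\mathrm{Id})$ and $q(y)$.

*Correlations.* Expanding the likelihood ratios in Hermite polynomials gives
$$\chi(u,v):=\mathbb E_{Q_0}\Big[\frac{dQ_u}{dQ_0}\frac{dQ_v}{dQ_0}\Big]-1=\sum_{m\ge2s}\frac{\langle u,v\rangle^m}{m!}\,\mathbb E\,\theta_m(y)^2 .$$
Let $g_y(\xi)=\frac{A(\xi)f(y-b\xi)}{\varphi(\xi)f(y)}-1$. Then $\|g_y\|_{L^2(\varphi)}\le C(b+\varepsilon R^{2s-2})\le C\varepsilon R^{2s}$. For $m\ge1$,
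$$|\theta_m(y)|\le2\Big|\int\mathrm{He}_m\,g_y\,\varphi\Big|+2\varepsilon(sR)^m .$$
Suppose that the supports of $u$ and $v$ share $J$ elements, so that $\langle u,v\rangle=J/k$. Bessel's inequality and the choice of $R$ give
$$0\le\chi(u,v)\le C\varepsilon^2(R^2J/k)^{2s}e^{s^2R^2J/k}\le\frac{Cc^{4s}}n(J/\ell)^{2s}e^{s^2J/\ell}.$$
For small $c$, this is at most $1/(4n)$ when $J\le\ell$, and at most $e^{3s^2J}/(4n)$ for all $J$.

For fixed $u$ and uniformly random $v$, we have $\mathbb P(J\ge j)\le(k^2/d)^j\le d^{-j/3}$. So for large $d$,
$$\mathbb E_v\,\chi(u,v)\mathbf 1[J>\ell]\le d^{-\ell/4}/(4n).$$
Consequently, if a family contains at least a $d^{-\ell/4}$-fraction of all $v$, then the average of $\chi$ over pairs from that family is at most $1/(2n)$.

*Queries.* We finish with the average-correlation argument of [FGR+17]. Fix a query with means $F_0$ and $F_v$ under $Q_0$ and $Q_v$, and let $a=\sqrt{F_0(1-F_0)/(2n)}$. By Cauchy–Schwarz, the average of $F_v-F_0$ over any family as above lies in $[-a,a]$. Hence $|F_v-F_0|\le a$ for all but a $2d^{-\ell/4}$-fraction of $v$.

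For those $v$, the value $F_0$ is a valid oracle answer. Indeed, $F_0(1-F_0)\le F_v(1-F_v)+|F_v-F_0|$, and so
$$|F_v-F_0|^2\le\max\{F_v(1-F_v),\,|F_v-F_0|\}/n .$$

Let the oracle answer $F_0$ whenever this is valid, and fix the randomness of the algorithm. Its output is then the same for all but a $2d^{-\ell/20}$-fraction of $v$. If one vector is within $b/4$ of both $bu$ and $bv$, then the supports of $u$ and $v$ intersect. So this common output is correct for at most a $d^{-1/3}$-fraction of $v$. The average success probability is at most $2d^{-\ell/20}+d^{-1/3}<2/3$. ∎

*Remark G.2.* Write $r_s=\varepsilon_s(k^{2s}/n)^{1/(4s)}$ and $U=\min_{1\le s\le t}\max\{\varepsilon_s,r_s\}$. Consider designs that are regular with constant parameters and $p=4s$ at every level $s\le t$. At the best level, Theorem 1.3 gives error $\tilde O(\sqrt{k/n}+U)$, whenever this is small.

For $U\le1$ and $\varepsilon^{-2}\le n\le\varepsilon^{2/t}k^{2t+2}$, Proposition G.1 with constant $\ell$ gives a matching lower bound $\Omega(U)$. In this range $r_s$ is nondecreasing in $s$ and $r_{t+1}\ge\varepsilon_t$, so $r_{t+1}\ge U$. Let $s$ be the least index with $r_s\ge U$. Either $s=1$, or $r_{s-1}<U\le\max\{\varepsilon_{s-1},r_{s-1}\}$. In both cases $\min\{\varepsilon_{s-1},r_s\}\ge U$.

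## H Concentration Bounds

**Fact H.1 (Maximal Bernstein inequality [Fre75]).** *Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le B$ and $\mathbb E\xi_i^2\le v$. For every $a>0$, with probability at least $1-2e^{-a}$,*
$$\max_{m\le n}\Big|\sum_{i\le m}\xi_i\Big|\le\sqrt{2nva}+Ba .$$

**Fact H.2 (Symmetrization and contraction [LT91, Lemma 6.3 and Theorem 4.12]).** *Let $z_i$ be independent bounded random vectors and $\xi_i$ independent random signs. Let $f$ be $1$-Lipschitz with $f(0)=0$, and let $\Phi$ be convex and increasing. For every bounded set $\mathcal U$,*
$$\mathbb E\,\Phi\Big(\sup_{u\in\mathcal U}\Big|\sum_i\big(f(\langle z_i,u\rangle)-\mathbb Ef(\langle z_i,u\rangle)\big)\Big|\Big)\le\mathbb E\,\Phi\Big(4\sup_{u\in\mathcal U}\Big|\sum_i\xi_i\langle z_i,u\rangle\Big|\Big).$$

**Fact H.3 (Relative deviations; a consequence of [BBL05, Theorem 5.1]).** *Let $P_n$ be the empirical measure of $n$ iid samples from $P$, and consider a class of sets with shatter coefficient $N$ on $2n$ points. With probability at least $1-\delta$, every set $A$ in the class satisfies*
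$$P_n(A)\le2P(A)+\frac{4\log(4N/\delta)}{n}.$$

**Fact H.4 (Azuma's inequality for permutations).** *Let $f$ be a function of a uniformly random permutation of $[n]$ that changes by at most $2$ under any transposition. Then $\mathbb P(f\le\mathbb Ef-a)\le e^{-a^2/(8n)}$ for all $a>0$.*
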